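\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\tz}{\mathsf{o}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Highly reliable lossy compression of a memoryless quantum source
can cost more than the max-information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of an entanglement-assisted quantum rate-distortion code is known to
be given by a max-information, up to a term of order $\log(1/\eps)$, where
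$\eps$ is the excess-distortion probability. When $\eps$ is exponentially small
in the blocklength, this term affects the rate. We prove that it is needed even
for a fixed memoryless source. We construct sources of large finite dimension,
with quantum-to-classical distortion observables, for which the
max-information bound permits zero error at a certain rate. Yet at small
distortion, every entanglement-assisted code has a bounded error exponent up
to a rate that is larger by a factor approaching $9/8$. The bound holds at
every blocklength and for arbitrary shared entanglement. It follows that exact
fixed-length simulation of a quantum channel can require a strictly higher
asymptotic rate with entanglement than with non-signalling correlations. It
also follows that, on a non-empty open set of channels, the Li--Yao upper
bound on the reliability function of channel simulation is not attained.
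\end{abstract}

\section{Introduction}

A lossy compression scheme is judged by its rate, by the distortion that it
promises, and by the probability $\eps$ that it breaks this promise. For a
classical memoryless source, the interplay of these three quantities is well
understood. Kostina and Verd\'u \cite{KV12} treated fixed $\eps$ at finite
blocklength. Marton \cite{M74} found the best exponent with which $\eps$ can
decay at a fixed rate.

Quantum rate distortion theory began with Barnum \cite{B00}, and the optimal
rate with entanglement assistance was found in \cite{DHW13}. Datta, Renes,
Renner and Wilde \cite{DRRW13} brought the parameter $\eps$ into the theory by
means of an excess-distortion projector. They bounded the number of qubits
from both sides by half of a smooth max-information, minimized over channels
that meet the distortion constraint. Their upper bound rests on the quantum
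reverse Shannon theorem \cite{BDHSW14,BCR11} and contains a correction
$2\log(5/\eps)$. The convex split lemma \cite{ADJ17} reduces the coefficient,
but the correction remains proportional to $\log(1/\eps)$.

Such a correction is harmless for fixed $\eps$. For $\eps=2^{-nE}$ and
blocklength $n$, it is of the same order as the main term. Does the
max-information still give the optimal rate for a memoryless source in this
regime? There are two reasons to care about the answer.
\begin{enumerate}
\item The max-information is the cost of simulating a channel exactly with
non-signalling assistance \cite{DW16,FWTB20}. For classical channels, shared
randomness achieves the same asymptotic cost \cite{CLMW11}. The question
includes that of whether entanglement does so for quantum channels.
\item Li and Yao \cite{LY21} determined the reliability function of
entanglement-assisted channel simulation up to a critical rate, and left
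higher rates open. Their upper bound on the exponent is infinite above the
max-information. For classical-quantum channels, there is no critical rate
\cite{OYB24}: rejection sampling matches the non-signalling bound with an
overhead of order $\log\log(1/\eps)$ \cite{OFB24}. One could therefore suspect
that the critical rate is only an artifact of the known quantum protocols.
\end{enumerate}
Recent work has settled the strong converse exponent \cite{SC26} and the
second-order asymptotics \cite{SO26} of quantum channel simulation, and
exponents of decoupling at low rates \cite{BCY26}. These results concern other
regimes.

We show that the answer is no. To our knowledge, this gives the first converse
for a memoryless source that separates entanglement-assisted lossy compression
from the max-information bound in rate. The main difficulty is to make the
converse uniform in the blocklength. A gap for a single use need not survive
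block coding, as the classical case shows \cite{CLMW11}. Moreover, the decoder
may choose among incompatible collective measurements on an entangled system
of unbounded size.

\section{Overview of Results}

Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. As a special case, for each
integer $k\geq5$ it gives a source and a distortion observable with the
following two properties. Some channel has zero distortion and
$\frac12I_{\max}\leq k+\frac12$. Every entanglement-assisted code of
blocklength $n$ and distortion $D$ that uses at most
\[
\left(\tfrac98-16D\right)k-8
\]
qubits per symbol has $\eps>2^{-n(k+6)}$. For any fixed $D<1/128$, the gap
between the two rates is unbounded as $k$ grows.

\item For every $c<1/4$, there is a memoryless source that requires
$c\log(1/\eps_n)$ qubits beyond the max-information bound, along an
exponentially decreasing sequence $\eps_n$ (Corollary~\ref{cor:overhead}). The
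coefficient $1/2$ suffices for that source.

\item There is a non-empty open set of channels whose reliability function for
fixed-length simulation is finite on an interval of rates above the
max-information (Corollary~\ref{cor:simulation}). For these channels, the
asymptotic cost of exact simulation is larger with entanglement than with
non-signalling correlations.
\end{itemize}
The examples have very large dimension and specially designed distortion
observables. We bound their reliability functions but do not compute them
exactly.

The proof replaces the hypothesis test of the usual converse by a
\emph{signed} test. We find Hermitian operators $h_z$ on the reference system
that sum to the identity but are not positive. On states of small distortion,
they act approximately like a measurement whose outcome $z$ is close in
Hamming distance to the decoder's output. Such an outcome carries more
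information than any real measurement of the reference could reveal. Since the
reference is independent of the decoder's system until the message arrives,
Hamming balls around the possible outputs must then cover a substantial
fraction of all strings $z$. A code of small size cannot achieve this. The
operators $h_z$ amplify errors exponentially, which is why the conclusion is a
bound on the error exponent.

The covering step is an operator version of the classical counting of
distortion balls (see \cite{KV12}). The idea that an exact protocol can be
forced to convey more than it appears to is related to the work of Leung and
Shor on oblivious remote state preparation \cite{LS03}. The source is built
from Voiculescu's free projectors \cite{V86,V91}.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:oneshot} gives the
one-shot inequality, Section~\ref{sec:source} constructs the source, and
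Section~\ref{sec:block} proves the main theorem.
Section~\ref{sec:consequences} derives the corollaries.

\section{Notation and Definitions}
\label{sec:notation}

Logarithms are to base $2$, and $[L]:=\{1,\ldots,L\}$. We write $\|\cdot\|$
for the norm of a vector and for the operator norm, and $d_H$ for the Hamming
distance. The purified distance between states is
$P(\omega,\omega'):=(1-\|\sqrt\omega\sqrt{\omega'}\|_1^2)^{1/2}$. Its
monotonicity under the measurement $\{\Pi,I-\Pi\}$ implies that, for every
projector $\Pi$,
\begin{equation}
\sqrt{\tr\Pi\omega'}\leq\sqrt{\tr\Pi\omega}+P(\omega,\omega').
\label{eq:sine}
\end{equation}

We specify a source by a pure state $\varphi$ on finite-dimensional systems
$RA$. The sender, Alice, holds $A$, and $\rho$ denotes the marginal on the
reference $R$. Every state $\omega_{RB}$ with $\omega_R=\rho$ equals
$(\mathrm{id}\otimes\cN)(\varphi)$ for some channel $\cN_{A\to B}$. Its
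max-information is
\[
I_{\max}(R;B)_\omega:=\log\min\{\tr V_B:\ \omega_{RB}\leq\rho\otimes V_B\}.
\]
If both marginals of $\varphi$ have full rank, this depends only on $\cN$, and
we write $I_{\max}(\cN)$.

Given a distortion observable $\Delta_{RB}\geq0$, let $\overline\Pi_{\leq D}$
be the spectral projector of $\frac1n\sum_i\Delta_{R_iB_i}$ for the interval
$[0,D]$.

\begin{definition}[\cite{DRRW13}]
In an $(M,D,\eps)$ entanglement-assisted code of blocklength $n$, Alice and
the receiver, Bob, share an arbitrary state that is independent of
$\varphi^{\otimes n}$. Alice encodes $A^n$ and her share into a system of
dimension $M$. Bob decodes this system and his share into $B^n$. The final
state satisfies $\tr\overline\Pi_{\leq D}\,\omega_{R^nB^n}\geq1-\eps$.
\end{definition}

Let $M_n^*(D,\eps)$ be the least $M$, and $\eps_n^*(M,D)$ the infimum of
$\eps$, for which such a code exists. The reliability function at $q$ qubits
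per symbol is
\[
E(q,D):=\limsup_{n\to\infty}-\tfrac1n\log\eps_n^*(\lfloor2^{nq}\rfloor,D).
\]
By teleportation and super-dense coding, a quantum message of dimension $M$ is
equivalent to a classical message with $N=M^2$ values.

The output of every code satisfies $I_{\max}(R^n;B^n)\leq2\log M$
\cite{BCR11,FWTB20}. This is what we call the max-information bound. For
comparison with our converse, we use the following consequence of the convex
split lemma.

\begin{lemma}[\cite{ADJ17}]
\label{lem:split}
Let $\omega_R=\rho$. For all $n$ and $M$, there is an entanglement-assisted
code with message dimension $M$ whose output $\omega'$ satisfies
$P(\omega',\omega^{\otimes n})^2\leq2^{nI_{\max}(R;B)_\omega}/M^2$.
\end{lemma}

\section{A One-Shot Converse Bound from Signed Tests}
\label{sec:oneshot}

In this section, $R$ and $\varphi$ refer to an entire block. Suppose that the
distortion is of quantum-to-classical type, so that
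$\overline\Pi_{\leq D}=\sum_y\Pi_y\otimes\proj y$ for projectors $\Pi_y$ on
$R$.

Consider a code with $N$ classical messages. We can purify the shared state,
giving the purifying system to Alice, and we can let Bob measure his output in
the basis $\{|y\rangle\}$. After adding local ancillas to the shared state,
all measurements can be taken to be projective. None of this changes the
excess-distortion probability. The code is then described by
\begin{itemize}
\item a shared unit vector $\Omega$, of which Bob holds the part $T$;
\item a projective measurement $\{E_m\}_{m\in[N]}$ on Alice's systems;
\item for each $m$, a projective measurement $\{\Gamma^m_y\}_y$ on $T$.
\end{itemize}
Bob's measurements for different $m$ need not commute. Define
\[
\Psi:=\varphi\otimes\Omega,\qquad\Psi_m:=E_m\Psi,\qquad
P_m:=\sum_y\Pi_y\otimes\Gamma_y^m .
\]
Each $P_m$ is a projector, and the distortion constraint reads
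$\sum_m\|(I-P_m)\Psi_m\|^2\leq\eps$.

\begin{proposition}
\label{prop:oneshot}
For every Hermitian operator $W$ on $RT$,
\begin{equation}
\langle\Psi|W|\Psi\rangle\leq\sum_m\langle\Psi_m|P_mWP_m|\Psi_m\rangle
+2\sqrt\eps\,\|W\Psi\|+\eps\|W\|.
\label{eq:oneshot}
\end{equation}
Moreover, every operator $X$ on $RT$ satisfies
\begin{equation}
|\langle\Psi_m|X|\Psi_m\rangle|\leq\|\Psi_m\|\,
\min\{\|X\Psi\|,\|X^\dagger\Psi\|\}.
\label{eq:side}
\end{equation}
\end{proposition}

\begin{proof}
The projectors $E_m$ commute with all operators on $RT$. Hence
$\langle\Psi|W|\Psi\rangle=\sum_m\langle\Psi_m|W|\Psi_m\rangle$ and
$\|W\Psi\|^2=\sum_m\|W\Psi_m\|^2$. With $P_m^\perp:=I-P_m$, we have
\[
W=P_mWP_m+P_m^\perp W+WP_m^\perp-P_m^\perp WP_m^\perp .
\]
Taking the expectation in $\Psi_m$, summing over $m$, and applying the
Cauchy--Schwarz inequality gives \eqref{eq:oneshot}. The bound \eqref{eq:side}
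follows from $\langle\Psi_m|X|\Psi_m\rangle=\langle\Psi_m|X|\Psi\rangle
=\langle\Psi|X|\Psi_m\rangle$.
\end{proof}

The norms $\|X\Psi\|$ and $\|X^\dagger\Psi\|$ are evaluated on a product vector
and do not involve the encoder. The freedom to choose the smaller one will be
essential.

\section{A Source Built from Free Projectors}
\label{sec:source}

From now on, $K$ and $L$ are integers such that
\begin{equation}
25\leq\lambda\leq K,\qquad\text{where }\lambda:=L/K.
\label{eq:parameters}
\end{equation}

\subsection{Free Projectors}

Consider the unital $*$-algebra generated by projectors $p_1,\ldots,p_L$ with
no further relations. Put $g_y:=p_y-1/K$. The \emph{reduced words}
$g_{y_1}\cdots g_{y_j}$, in which $j\geq0$ and adjacent indices differ, form a
basis. Let $\tau(f)$ be the coefficient of the empty word in $f$. This is the
state in which the $p_y$ are free and have expectation $1/K$.

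Write $\|f\|_2^2:=\tau(f^\dagger f)$. The reduced words are orthogonal, and
\begin{equation}
\|g_{y_1}\cdots g_{y_j}\|_2^2=\gamma^{2j},\qquad
\gamma^2:=\frac{K-1}{K^2}\in\left[\frac1{K^2},\frac1K\right].
\label{eq:words}
\end{equation}
If $f$ is a combination of reduced words that do not begin with $g_y$, then
$p_yf=g_yf+f/K$ is an orthogonal sum, so that
\begin{equation}
\|p_yf\|_2^2=\|f\|_2^2/K.
\label{eq:left}
\end{equation}

The signed test is formed from the Hermitian elements
\begin{equation}
h_z:=\hat g_z+e,\qquad\hat g_z:=\frac K{K-1}\,g_z,\qquad
e:=\frac1L\Big(1-\sum_{v}\hat g_v\Big).
\label{eq:h}
\end{equation}
They satisfy
\begin{equation}
\sum_zh_z=1,\qquad p_y\hat g_y=\hat g_yp_y=p_y,\qquad
p_ye=-\frac1L\sum_{v\neq y}p_y\hat g_v .
\label{eq:identities}
\end{equation}
With $F:=\sum_yp_y$, we can also write
$h_z=\frac K{K-1}(p_z-F/L)+1/L$.

\subsection{The Source and Its Distortion Observable}

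We use the following case of strong asymptotic freeness \cite{V91,CM14}. Let
$p_1,\ldots,p_L$ be independent Haar-random projectors of rank $d/K$ on
$\mathbb C^d$, and let $d\to\infty$ through multiples of $K$. Almost surely,
for every polynomial $f$, the normalized trace of $f(p_1,\ldots,p_L)$
converges to $\tau(f)$. Its operator norm converges to the norm of left
multiplication by $f$ with respect to $\|\cdot\|_2$.

\begin{lemma}
\label{lem:model}
There are projectors $p_1,\ldots,p_L$ of rank $d/K$ on some space
$R=\mathbb C^d$ for which the state $\rho:=F/(\lambda d)$ has the following
properties:
\begin{enumerate}
\item[(i)] $\frac\lambda2I\leq F\leq\frac{3\lambda}2I$;
\item[(ii)] $\tr\rho f^\dagger f\leq2\|f\|_2^2$ for every polynomial $f$ of
degree at most three;
\item[(iii)] $|\tr\rho h_z|\leq2/L$ for every $z\in[L]$.
\end{enumerate}
Here $f$ is evaluated on the matrices inside the trace, while $\|f\|_2$ is the
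free norm defined above.
\end{lemma}

\begin{proof}
We first recall the argument of \cite{V86} that bounds $F-\lambda=\sum_yg_y$
in the free model. Let $q_y$ project onto the words that begin with $g_y$.
Left multiplication by $g_y$ equals $q_yg_yq_y+c_y+c_y^\dagger$, where the
operators $c_y:=q_yg_y(1-q_y)$ have norm $\gamma$ and mutually orthogonal
ranges. Thus
\[
\Big\|\sum_yg_y\Big\|\leq1+2\gamma\sqrt L\leq1+2\sqrt\lambda<\lambda/2 .
\]
Therefore (i) holds almost surely for large $d$, and then
$\rho\leq\frac3{2d}I$.

On the finite-dimensional space of polynomials of degree at most three, the
form $\frac1d\tr f^\dagger f$ converges to the positive definite form
$\|f\|_2^2$. It is eventually at most $\frac43\|f\|_2^2$, which gives (ii).
Finally, $\tr\rho h_z$ converges to $\tau(Fh_z)/\lambda$. This limit does not
depend on $z$, so it equals $1/L$ by \eqref{eq:identities}.
\end{proof}

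Fix such projectors, and let $\varphi$ be a purification of $\rho$ with
$A=\mathbb C^d$. Take $B=\mathbb C^L$ and define
\begin{equation}
\Delta_{RB}:=\sum_y(I-p_y)\otimes\proj y,\qquad
\omega_{RB}:=\frac1{\lambda d}\sum_yp_y\otimes\proj y .
\label{eq:source}
\end{equation}
Thus Bob is asked to name a test $p_y$ that the reference will pass. The state
$\omega$ has marginal $\rho$, and so it is the output of a measurement channel
$\cN$. Since $\rho\geq I/(2d)$,
\begin{equation}
\tr\Delta\omega=0,\qquad\omega\leq2K\,\rho\otimes\frac IL,\qquad
I_{\max}(\cN)\leq\log K+1.
\label{eq:imax}
\end{equation}

\subsection{Single-Symbol Estimates}

For $y,z,y'\in[L]$, we split $p_yh_zp_{y'}$ into four kernels:
\begin{align*}
T^\tz(y,z,y')&:=\mathbf 1\{y=z=y'\}\;p_y,\\
T^\ta(y,z,y')&:=\mathbf 1\{y=z\neq y'\}\;g_yg_{y'},\\
T^\tb(y,z,y')&:=\mathbf 1\{y\neq z=y'\}\;g_yg_{y'},\\
T^\tc(y,z,y')&:=p_yh_zp_{y'}-(T^\tz+T^\ta+T^\tb)(y,z,y').
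\end{align*}
Positive distortion requires three more kernels, which we call
\emph{exceptional}. With $p^0_y:=p_y$ and $p_y^1:=I-p_y$, they are
\[
T^{ij}(y,z,y'):=p_y^i\,h_z\,p_{y'}^j,\qquad ij\in\{01,10,11\}.
\]
Let $\mathcal T$ be the set of these seven types. Taking the adjoint and
exchanging $y$ with $y'$ interchanges $\ta$ with $\tb$ and $01$ with $10$. It
fixes the other three types.

For a complex array $\alpha=(\alpha(z,y'))_{z,y'\in[L]}$, define
$Q:=Q_1+Q_2+Q_3$, where
\[
Q_1(\alpha):=\frac1L\sum_{z,y'}|\alpha(z,y')|^2,\quad
Q_2(\alpha):=\frac1L\sum_z\Big|\sum_{y'}\alpha(z,y')\Big|^2,\quad
Q_3(\alpha):=\sum_z|\alpha(z,z)|^2 .
\]

\begin{lemma}
\label{lem:single}
For every $\sigma\in\mathcal T$, every $y\in[L]$, and every array $\alpha$,
\begin{equation}
\Big\|\sum_{z,y'}\alpha(z,y')\,T^\sigma(y,z,y')\,\varphi\Big\|^2
\leq\frac2K\,C_\sigma^2\,w_\sigma\,Q(\alpha),
\label{eq:single}
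\end{equation}
where the constants are
\[
\begin{array}{c|ccccc}
\sigma&\tz&\ta&\tb&\tc&\text{exceptional}\\ \hline
w_\sigma&1&\lambda&1/K&\lambda/K&\lambda/K\\
C_\sigma&1&1&1&8&K^4
\end{array}
\]
\end{lemma}

\begin{proof}
Write $f^\sigma:=\sum_{z,y'}\alpha(z,y')T^\sigma(y,z,y')$ and $Q:=Q(\alpha)$.
For an exceptional type, the bounds $\|h_z\|\leq2$ and $L\leq K^2$ give
\[
\|f^\sigma\varphi\|^2\leq4L^2\sum_{z,y'}|\alpha(z,y')|^2\leq4L^3Q\leq2K^5LQ,
\]
which is \eqref{eq:single}.

For the other types, Lemma~\ref{lem:model}(ii) reduces the claim to
$\|f^\sigma\|_2^2\leq C_\sigma^2w_\sigma Q/K$. By \eqref{eq:words},
\begin{align*}
\|f^\tz\|_2^2&=|\alpha(y,y)|^2/K\leq Q/K,\\
\|f^\ta\|_2^2&=\gamma^4\sum_{y'\neq y}|\alpha(y,y')|^2\leq LQ/K^2=\lambda Q/K,\\
\|f^\tb\|_2^2&=\gamma^4\sum_{z\neq y}|\alpha(z,z)|^2\leq Q/K^2 .
\end{align*}
It remains to prove that $\|f^\tc\|_2\leq8\mu$, where $\mu^2:=LQ/K^3$.

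Use \eqref{eq:identities} and the identity
$p_yp_{y'}=g_yg_{y'}+(g_{y'}+p_y)/K$ to write $f^\tc=f_1+f_2+f_3+f_4$, with
\begin{align*}
f_1&:=\frac1K\sum_{y'\neq y}\alpha(y,y')(g_{y'}+p_y),&
f_2&:=\frac1K\sum_{z\neq y}\alpha(z,z)(g_z+p_y),\\
f_3&:=p_y\sum_{z\neq y}\hat g_z\sum_{y'\neq z}\alpha(z,y')p_{y'},&
f_4&:=p_ye\sum_{z,y'}\alpha(z,y')p_{y'} .
\end{align*}
Put $a_z:=\sum_{y'\neq z}|\alpha(z,y')|^2$ and
$s_z:=\sum_{y'\neq z}\alpha(z,y')$. Then
\[
\sum_z(a_z+|s_z|^2)\leq LQ_1+2LQ_2+2Q_3\leq2LQ .
\]
We obtain
\begin{align*}
\|f_1\|_2^2&\leq(a_y+|s_y|^2)/K^3\leq2\mu^2,\\
\|f_2\|_2^2&\leq(Q_3+(L-1)Q_3)/K^3\leq\mu^2,\\
\|f_3\|_2^2&=\frac1{K(K-1)}\sum_{z\neq y}
\Big(\gamma^2a_z+\frac{|s_z|^2}{K^2}\Big)
\leq\frac1{K^3}\sum_z(a_z+|s_z|^2)\leq2\mu^2 .
\end{align*}
The first two lines use that $p_y$ is orthogonal to $g_v$ for $v\neq y$, and
the second also uses the Cauchy--Schwarz inequality. The third uses
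\eqref{eq:words}, \eqref{eq:left}, and $\|\hat g_z\|_2^2=1/(K-1)$.

To bound $f_4$, consider the averaged array
$\tilde\alpha(v,y'):=\frac1L\sum_z\alpha(z,y')$. By \eqref{eq:identities},
\[
f_4=-\sum_{v\neq y}\sum_{y'}\tilde\alpha(v,y')\,p_y\hat g_vp_{y'},
\]
which is $-(f^\tb+f_2+f_3)$ evaluated at $\tilde\alpha$ in place of $\alpha$.
Convexity gives $Q_i(\tilde\alpha)\leq Q_i(\alpha)$ for $i=1,2$, and
$Q_3(\tilde\alpha)=Q_1(\tilde\alpha)$. Thus $Q(\tilde\alpha)\leq2Q$, and the
bounds already proved give
\[
\|f_4\|_2\leq\sqrt2\,(\lambda^{-1/2}+1+\sqrt2)\,\mu<4\mu .
\]
Altogether, $\|f^\tc\|_2\leq(\sqrt2+1+\sqrt2+4)\mu<8\mu$.
\end{proof}

\begin{remark}
The small weight $w_\tc=\lambda/K$ is where non-commutativity enters. For
$z\neq y$, the squared norm of $p_yg_zp_y$ is of order $K^{-3}$ for free
projectors. For independent commuting projectors it is of order $K^{-2}$, and
the weight would be $\lambda>1$.
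\end{remark}

\section{Finite Blocklength Converse for the Memoryless Source}
\label{sec:block}

In this section, $y,z,y'$ range over $[L]^n$. We write
$h_z:=\bigotimes_ih_{z_i}$ and, for a pattern $\sigma\in\mathcal T^n$,
\[
T^\sigma(y,z,y'):=\bigotimes_iT^{\sigma_i}(y_i,z_i,y_i'),\qquad
C_\sigma:=\prod_iC_{\sigma_i},\qquad w_\sigma:=\prod_iw_{\sigma_i}.
\]
The next lemma extends Lemma~\ref{lem:single} to blocks. It assumes no product
structure on Bob's side.

\begin{lemma}
\label{lem:block}
Let $\{\Gamma_y\}$ be a projective measurement on $T$, and let $Z_z$ be
operators on $T$ with $\|Z_z\|\leq\kappa$. Then, for every unit vector
$\Omega$ and every $\sigma\in\mathcal T^n$,
\[
\Big\|\sum_{y,z,y'}T^\sigma(y,z,y')\varphi^{\otimes n}\otimes
\Gamma_yZ_z\Gamma_{y'}\Omega\Big\|^2
\leq\Big(\frac6K\Big)^nC_\sigma^2\,w_\sigma\,\kappa^2 .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:single} bounds a Gram matrix, in the positive semi-definite
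order, by a multiple of the matrix of $Q$. Such bounds are preserved by tensor
products. They also remain valid for arrays with values in a Hilbert space, if
absolute values are replaced by norms.

Put $\alpha(z,y'):=Z_z\Gamma_{y'}\Omega$. Terms with different $y$ are
orthogonal, so the left-hand side is at most
\[
\Big(\frac2K\Big)^nC_\sigma^2w_\sigma\sum_yQ^{\otimes n}(\Gamma_y\alpha)
=\Big(\frac2K\Big)^nC_\sigma^2w_\sigma\,Q^{\otimes n}(\alpha).
\]
The form $Q^{\otimes n}$ is a sum of $3^n$ terms, one for each partition
$[n]=J_1\cup J_2\cup J_3$, in which $Q_i$ acts on the symbols in $J_i$. Such a
term equals
\[
\frac1{L^{|J_1|+|J_2|}}\sum_z\sum_{y'_{J_1}}
\Big\|Z_z\sum_{y'_{J_2}}\Gamma_{(y'_{J_1},\,y'_{J_2},\,z_{J_3})}\Omega\Big\|^2
\leq\frac{\kappa^2}{L^{|J_1|+|J_2|}}\sum_z\ \sum_{y':\,y'_{J_3}=z_{J_3}}
\|\Gamma_{y'}\Omega\|^2=\kappa^2 .
\]
The inequality uses the orthogonality of the vectors $\Gamma_{y'}\Omega$. The
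equality holds because each $y'$ occurs for exactly $L^{|J_1|+|J_2|}$ strings
$z$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $K$ and $L$ satisfy \eqref{eq:parameters}, and put
\[
u:=\frac{\log\lambda\cdot\log(K/\lambda)}{2\log K}.
\]
For the source and distortion observable in \eqref{eq:source}, the channel
$\cN$ has zero distortion and $I_{\max}(\cN)\leq\log K+1$. Nevertheless, for
all $n\geq1$ and $D\geq0$, every $(M,D,\eps)$ entanglement-assisted code of
blocklength $n$ with
\begin{equation}
\frac1n\log M^2\leq(1-16D)\log K+u-16
\label{eq:rate}
\end{equation}
satisfies
\[
\eps>(64\lambda)^{-n}.
\]
The same holds for codes with $N$ classical messages, with $N$ in place of
$M^2$.
\end{theorem}

\begin{proof}
The claim about $\cN$ is \eqref{eq:imax}. For the converse, it suffices to
treat a code with $N$ classical messages in the form of
Section~\ref{sec:oneshot}. In the present case,
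\begin{equation}
\Pi_y=\sum_{b\in\{0,1\}^n:\ \sum_ib_i\leq nD}\ \bigotimes_ip^{b_i}_{y_i}.
\label{eq:Piy}
\end{equation}
Define the real numbers
\[
t:=\frac{n\log\lambda}{2\log K},\qquad
\theta:=\frac N{K^n}\Big(\frac\lambda K\Big)^t .
\]
We have $K^{2t}=\lambda^n$ and $(K/\lambda)^t=2^{nu}$. Together with
\eqref{eq:rate}, these give
\begin{equation}
\theta=NL^{t-n}\qquad\text{and}\qquad\theta\leq2^{-16n}K^{-16Dn}.
\label{eq:theta}
\end{equation}

We apply Proposition~\ref{prop:oneshot} to
\[
W:=\sum_zh_z\otimes W_z,\qquad W_z:=(I+H_z)^{-1},\qquad
H_z:=\sum_m\ \sum_{y:\,d_H(y,z)\leq t}
\Big(\frac K\lambda\Big)^{(t-d_H(y,z))/2}\Gamma^m_y .
\]
The operator $W_z$ is small wherever some message would lead Bob to an output
near $z$. To make this precise, let
$\Gamma^m_{z,j}:=\sum_{y:\,d_H(y,z)\leq j}\Gamma^m_y$. For all $m$, $z$ and
$j\geq0$,
\begin{equation}
\|\Gamma^m_{z,j}W_z\Gamma^m_{z,j}\|\leq(\lambda/K)^{(t-j)/2}.
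\label{eq:small}
\end{equation}
For $j\leq t$, this follows from $H_z\geq(K/\lambda)^{(t-j)/2}\Gamma^m_{z,j}$,
because inversion reverses the operator order. For $j>t$, it follows from
$0\leq W_z\leq I$. We now bound the terms of \eqref{eq:oneshot} in turn.

\medskip\noindent\emph{The expectation of $W$.}
Since $(K/\lambda)^{1/2}\leq L$,
\[
\sum_zH_z\leq N\sum_{j\leq t}\binom njL^jL^{t-j}\,I\leq2^nNL^t\,I .
\]
Therefore
\begin{align}
\langle\Psi|W|\Psi\rangle
&=1-\sum_z\tr(\rho^{\otimes n}h_z)\,\langle\Omega|I-W_z|\Omega\rangle\nonumber\\
&\geq1-(2/L)^n\sum_z\langle\Omega|H_z|\Omega\rangle
\ \geq\ 1-4^n\theta\ \geq\ 1-2^{-12}.
\label{eq:mean}
\end{align}
The equality uses $\sum_zh_z=I$. The first inequality uses
Lemma~\ref{lem:model}(iii) and $0\leq I-W_z\leq H_z$. The others use
\eqref{eq:theta}.

\medskip\noindent\emph{The compressed terms.}
Fix $m$. Expanding \eqref{eq:Piy} on both sides of $h_z$ gives
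\[
P_mWP_m=\sum_{\sigma\in\mathcal S}X_\sigma,\qquad
X_\sigma:=\sum_{y,z,y'}T^\sigma(y,z,y')\otimes\Gamma^m_yW_z\Gamma^m_{y'},
\]
for a set $\mathcal S\subseteq\mathcal T^n$ of patterns, each with at most
$2Dn$ exceptional symbols. Let $n_\ta$ and $n_\tb$ count the symbols of types
$\ta$ and $\tb$ in $\sigma$. Let $n_*$ count those that are exceptional or of
type $\tc$.

Suppose first that $n_\ta\leq n_\tb$, and set $j:=n_\tb+n_*$. Whenever
$T^\sigma(y,z,y')\neq0$, we have
\[
d_H(y,z)\leq n_\tb+n_*=j,\qquad d_H(y',z)\leq n_\ta+n_*\leq j .
\]
Thus $X_\sigma$ is unchanged when $W_z$ is replaced by
$Z_z:=\Gamma^m_{z,j}W_z\Gamma^m_{z,j}$. Also,
\[
w_\sigma=\lambda^{n_\ta}K^{-n_\tb}(\lambda/K)^{n_*}\leq(\lambda/K)^j .
\]
When we combine Lemma~\ref{lem:block} with \eqref{eq:small}, the dependence on
$j$ cancels:
\begin{equation}
\|X_\sigma\Psi\|\leq C_\sigma\,(6/K)^{n/2}\,(\lambda/K)^{t/2}.
\label{eq:Xsigma}
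\end{equation}

If $n_\ta>n_\tb$, then $X_\sigma^\dagger=X_{\sigma'}$, where $\sigma'$ is
obtained by interchanging $\ta$ with $\tb$ and $01$ with $10$. Since
$C_{\sigma'}=C_\sigma$, the bound \eqref{eq:Xsigma} then holds for
$\|X_\sigma^\dagger\Psi\|$. In either case, \eqref{eq:side} applies.

The constants of the four ordinary types add up to $11$, and there are three
exceptional types. Hence $\sum_{\sigma\in\mathcal S}C_\sigma\leq14^nK^{8Dn}$.
Using $\sum_m\|\Psi_m\|\leq\sqrt N$, then $14\sqrt6<2^6$, and finally
\eqref{eq:theta}, we obtain
\begin{equation}
\sum_m\langle\Psi_m|P_mWP_m|\Psi_m\rangle
\leq(14\sqrt6)^nK^{8Dn}\sqrt\theta\leq2^{-2n}\leq\frac14 .
\label{eq:compressed}
\end{equation}

\medskip\noindent\emph{The error terms.}
For a single symbol and numbers $\beta_1,\ldots,\beta_L$ with average
$\bar\beta$,
\[
\Big\|\sum_{v\in[L]}\beta_vh_v\Big\|_2^2
=\frac1{K-1}\sum_v|\beta_v-\bar\beta|^2+|\bar\beta|^2
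\leq\frac1{K-1}\sum_v|\beta_v|^2 .
\]
We apply Lemma~\ref{lem:model}(ii) and take tensor products as in
Lemma~\ref{lem:block}. This gives
\begin{equation}
\|W\Psi\|^2\leq\Big(\frac2{K-1}\Big)^n\sum_z\|W_z\Omega\|^2\leq(3\lambda)^n .
\label{eq:Wvector}
\end{equation}

Next, put $k_v:=\frac K{K-1}(p_v+F/L)+I/L$ for $v\in[L]$. Then
$\pm h_v\leq k_v$, and $\sum_vk_v\leq4\lambda I$ by Lemma~\ref{lem:model}(i).
The first property passes to tensor products. Thus
$\pm h_z\otimes W_z\leq\big(\bigotimes_ik_{z_i}\big)\otimes I$, and summing
over $z$ gives
\begin{equation}
\|W\|\leq(4\lambda)^n .
\label{eq:Wnorm}
\end{equation}

\medskip
Suppose now that $\eps\leq(64\lambda)^{-n}$. Substituting \eqref{eq:mean} and
\eqref{eq:compressed}--\eqref{eq:Wnorm} into \eqref{eq:oneshot} yields
\[
1-2^{-12}\leq\frac14+2\sqrt{\frac3{64}}+\frac1{16}<\frac34,
\]
which is a contradiction.
\end{proof}

The choice $K=4^k$ and $L=8^k$, with $k\geq5$, gives $\lambda=2^k$ and
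$u=k/4$. This is the case stated in the overview.

\section{Consequences for Rate Distortion Coding and Channel Simulation}
\label{sec:consequences}

\subsection{The Correction to the Max-Information}

\begin{corollary}
\label{cor:overhead}
For every $c<1/4$, there exist a finite-dimensional source, a distortion
observable, a zero-distortion channel $\cN$, and constants $D,E_0>0$ with the
following property. For all $n\geq1$ and $\eps_n:=2^{-nE_0}$,
\[
c\log\frac1{\eps_n}\ \leq\ \log M_n^*(D,\eps_n)-\frac n2I_{\max}(\cN)\ \leq\
\frac12\log\frac1{\eps_n}+1 .
\]
\end{corollary}

\begin{proof}
For an integer $\ell\geq5$, take $\lambda=2^\ell$ and $K=2^{\ell^2}$, so that
$u=(\ell-1)/2$. Let $D:=1/(16\log K)$ and $E_0:=\ell+6$.
Theorem~\ref{thm:main} gives
\[
\log M_n^*(D,\eps_n)>\frac n2(\log K+u-17)\geq\frac n2I_{\max}(\cN)
+\frac{\ell-37}{4(\ell+6)}\log\frac1{\eps_n}.
\]
The last coefficient tends to $1/4$ as $\ell\to\infty$. The upper bound
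follows from Lemma~\ref{lem:split} and \eqref{eq:sine}.
\end{proof}

The channel $\cN^{\otimes n}$ meets every excess-distortion constraint. Also
$\omega_B=I/L$, so \eqref{eq:imax} bounds the max-information with its
arguments in either order. Consequently, the term of order $\log(1/\eps)$ in
the one-shot theorem of \cite{DRRW13} cannot be replaced by one of order
$o(\log(1/\eps))$. This remains so if one considers only memoryless sources
and allows a further source-dependent term $o(n)$.

For the same sources and distortion level, Lemma~\ref{lem:split} and
Theorem~\ref{thm:main} show that at the rate $q=\frac12(\log K+u-17)$,
\[
\frac{\ell-37}2\leq E(q,D)\leq\ell+6 .
\]
The ratio of these bounds tends to two. For $\ell>37$, the max-information
bound places no limit on the exponent at this rate.

\subsection{The Reliability Function of Channel Simulation}

Let $P_n(\cN',r)$ be the least purified distance, for the worst input, with
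which $\cN'^{\otimes n}$ can be simulated using shared entanglement and one
message of at most $nr$ classical bits. Put
\[
E^{\mathrm{sim}}(\cN',r):=\liminf_{n\to\infty}-\tfrac1n\log P_n(\cN',r).
\]
Li and Yao \cite{LY21} proved that
\begin{equation}
\frac12\max_{0\leq s\leq1}s\,(r-I_{1+s}(\cN'))\ \leq\ E^{\mathrm{sim}}(\cN',r)
\ \leq\ \frac12\sup_{s\geq0}s\,(r-I_{1+s}(\cN')).
\label{eq:LY}
\end{equation}
Here $I_{1+s}\leq I_{\max}$ is the sandwiched R\'enyi mutual information of
the channel. The upper bound is therefore infinite when $r>I_{\max}(\cN')$.

\begin{corollary}
\label{cor:simulation}
For every integer $k>76$, there are finite-dimensional systems $A,B$ and a
non-empty open set of channels $\cN'_{A\to B}$ such that
\[
I_{\max}(\cN')<2k+2
\qquad\text{and}\qquad
E^{\mathrm{sim}}(\cN',r)\leq\frac k2+3\quad\text{for all }0\leq r\leq\frac{9k}4-17 .
\]
In particular, the upper bound in \eqref{eq:LY} is not attained for
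$2k+2\leq r\leq9k/4-17$. At every blocklength, exact entanglement-assisted
simulation of these channels with a fixed-length message requires more than
$9k/4-17$ bits per use. With non-signalling assistance, fewer than $2k+2$ bits
per use suffice asymptotically.
\end{corollary}

\begin{proof}
Take $K=4^k$, $L=8^k$ and $D:=1/(16\log K)$. Define $\eta>0$ by
$2\eta^D=(256\lambda)^{-1}$. Consider the channels $\cN'$ whose output
$\omega':=(\mathrm{id}\otimes\cN')(\varphi)$ satisfies
\[
\tr\Delta\omega'<\eta,\qquad I_{\max}(R;B)_{\omega'}<2k+2 .
\]
Both quantities are continuous in $\cN'$, since $\rho$ has full rank. The set
is therefore open, and it contains $\cN$ by \eqref{eq:imax}.

As $\Delta$ is a projector, the number of distorted symbols in
$\omega'^{\otimes n}$ is binomially distributed. It exceeds $nD$ with
probability at most $2^n\eta^{nD}=(256\lambda)^{-n}$. A simulation of
$\cN'^{\otimes n}$ at rate $r\leq9k/4-17$, applied to the source, is a code
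that satisfies \eqref{eq:rate}. Theorem~\ref{thm:main} and \eqref{eq:sine}
then give
\[
P_n(\cN',r)\geq(64\lambda)^{-n/2}-(256\lambda)^{-n/2}
\geq\tfrac12\,2^{-n(k+6)/2}
\]
for every $n$. This proves the claims about entanglement assistance. With
non-signalling assistance, the asymptotic cost of exact simulation is
$I_{\max}(\cN')$ bits per use \cite{DW16,FWTB20}.
\end{proof}

\begin{remark}
A state splitting protocol for a purification of $\omega^{\otimes n}$ also
yields a rate-distortion code for our source. Hence, at the rates in
\eqref{eq:rate} with $D=0$, its error in purified distance exceeds
$(64\lambda)^{-n/2}$.
\end{remark}

\section{Conclusion}

We have shown that the max-information does not in general determine the rate
of entanglement-assisted lossy compression of a memoryless source, once the
excess-distortion probability is required to be exponentially small. The same
examples separate entanglement from non-signalling correlations in exact
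fixed-length channel simulation. They also show that the absence of a critical
rate for classical-quantum channels does not extend to measurement channels.

Several questions remain. We do not know the largest possible ratio between
the asymptotic cost of exact simulation and the max-information, and the value
$9/8$ may reflect only our method. It would be good to close the factor of two
in Corollary~\ref{cor:overhead}, and to decide whether the lower bound in
\eqref{eq:LY} can be exact above the critical rate. Finally, one would like to
know whether the separation occurs in small dimension, or for the distortion
observable based on entanglement fidelity.

\end{document}
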